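\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}_N}
\newcommand{\eRad}{\widehat{\mathfrak{R}}_N}
\newcommand{\CV}{\mathrm{CVaR}_\alpha}
\newcommand{\eCV}{\widehat{\mathrm{CVaR}}_\alpha}
\newcommand{\Rob}{\widehat{R}_{\alpha,\beta}}
\newcommand{\spo}{\ell^{\mathrm{SPO+}}}
\newcommand{\pfy}{\ell^{\mathrm{PFY}}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Surrogate-Free Guarantees for Decision-Focused Learning:\\ Two-Sided Generalization of the CVaR of Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

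\begin{document}
\maketitle

\begin{abstract}
Decisions are often made by solving an optimization problem whose costs come from a learned predictor. A risk-averse user judges the predictor by the Conditional Value-at-Risk (CVaR) of its regret. \citet{mandi} bound this quantity by a smoothed empirical CVaR of the SPO+ surrogate plus a Rademacher term. Their bound is one-sided, is tied to one surrogate, and can stay far from the truth however large the sample is. We show that the surrogate can be removed. Once a single Gaussian vector is added to the output bias of a trained model, the population and empirical CVaR of the \emph{true} regret agree, on average over that vector, up to an error linear in the Rademacher complexity of the model class. This holds for every compact feasible set, every training method and all risk levels at once, with no margin or density condition. The deployed model remains a deterministic point predictor, and the earlier bound is a special case of our general statement. We prove that the guarantee fails without the shift and that its complexity term is optimal up to a universal constant. We also derive guarantees for the PFY and IMLE losses and for minibatch objectives, which the earlier analysis left open.
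\end{abstract}

\section{Introduction}

In routing, scheduling and portfolio selection, a decision must be fixed before its costs are known. The \emph{predict-then-optimize} (PtO) approach forecasts the costs from context and passes the forecast to a solver. \emph{Decision-focused learning} (DFL) trains the forecaster to reduce the \emph{regret}, which is the amount by which the chosen decision is worse than the best one in hindsight. When occasional large regrets are the main concern, the natural criterion is the CVaR of regret at level $\alpha$, that is, its mean over the worst $1-\alpha$ fraction of instances.

The regret is a discontinuous function of the forecast. This obstructs statistical analysis as well as training. Norm constraints keep the Rademacher complexity of a model class small, but they do not prevent a model from fitting every training decision by a tiny margin and then failing on new data.

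\citet{mandi} avoid the discontinuity by passing to the SPO+ loss, which lies above the regret. Their Proposition~1 bounds the population CVaR of regret by the objective of their method, RESTRO, plus a complexity term. The difference between the surrogate and the regret does not shrink with the sample size, so this bound need not approach the quantity it controls. They also note that their argument does not reach the perturbed Fenchel--Young (PFY) loss, implicit maximum likelihood estimation (IMLE), smoothed solvers, or the minibatch version of their algorithm.

We therefore ask: \emph{can the tail regret observed on the training set itself be trusted, whatever the training method, when only the Rademacher complexity of the model class is controlled?}

The answer is no for arbitrary predictors, and yes after a simple change. Given a trained predictor $f$, draw one vector $\xi\sim\mathcal N(0,\sigma^2I)$ and deploy $f+\xi$. The same vector serves all instances, so only the output bias changes, and inference is still one deterministic solver call. For costs of norm at most $M$ and a feasible set of diameter $D$, we prove that with probability at least $1-\delta$, for all $f$ in the class $\F$ and all $\alpha$,
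\[
\E_\xi\bigl|\CV(r_{f+\xi})-\eCV(r_{f+\xi})\bigr|
\;\lesssim\;\frac{MD}{1-\alpha}\left(\frac{\Rad(\F)}{\sigma}+\sqrt{\frac{\log(2/\delta)}{N}}\right).
\]
Here $r_g$ is the regret of the predictor $g$, $\Rad(\F)$ is the Rademacher complexity on $N$ samples, and $\lesssim$ hides a universal constant.

We make four contributions.
\begin{itemize}
\item We prove a two-sided generalization bound that applies to the true regret and contains the bound of \citet{mandi}, with the same constants, as a special case (Proposition~\ref{prop:main}).
\item We supply two tools for it: a dimension-free stability estimate for the regret under a shared shift, and a contraction inequality for $L^1$-valued maps with no logarithmic loss (Lemmas~\ref{lem:stab} and~\ref{lem:contr}).
\item We bound the tail regret by the RESTRO objective built on PFY or IMLE, and by the minibatch objective with a quantile threshold and normalization (Proposition~\ref{prop:surr} and Lemma~\ref{lem:batch}).
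\item We show that the shift is necessary and that no shift distribution of the same scale gives a smaller complexity term, up to a constant (Proposition~\ref{prop:lower}).
\end{itemize}

Section~\ref{sec:rel} places these results in the literature. Section~\ref{sec:meth} develops the tools and proves the guarantees. Section~\ref{sec:eval} evaluates their tightness on explicit instances, and Section~\ref{sec:conc} closes with limitations.

\section{Related Literature}\label{sec:rel}

\paragraph{Generalization in decision-focused learning.}
\citet{balghiti} bound the generalization error of the mean regret in two ways. The first, sharpened by \citet{hu}, uses the Natarajan dimension, which can be infinite for norm-constrained classes. The second uses $\Rad(\F)$, but it is one-sided, replaces the empirical regret by a margin loss, and needs a strength property of the feasible set. \citet{liu} give risk bounds for the SPO+ loss of \citet{spo}. \citet{huang} show that a finite-difference loss approximates the expected regret uniformly. For general feasible sets their error is of order $\sqrt{\Rad(\F)}$, assuming that the predictions have a Lipschitz conditional log-density. \citet{aubin} prove a deviation bound of order $1/(\sigma\sqrt N)$ for the risk \emph{averaged} over a perturbation, which is a smooth function of the model. Our bound has the absolute value inside that average. It therefore controls the discontinuous risk of the individual predictor that is deployed.

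\paragraph{Learning with CVaR.}
\citet{lee} give Rademacher bounds for risk measures that include CVaR, and \citet{mandi}, our closest predecessor, prove a bound of this kind for RESTRO. Sharper dependence on $1-\alpha$ is known for PAC-Bayesian bounds \citep{mhammedi} and finite classes \citep{mansouri}, and \citet{mulumudi} treat heavy tails. Applied to the regret, uniform bounds of this type need the class of regret functions to be small, which does not follow from $\Rad(\F)$ being small. \citet{levy} bound the bias of the minibatch CVaR additively. We use a multiplicative version.

\paragraph{Perturbation and uniform convergence.}
Stabilizing a solver by a shared perturbation is the idea behind follow-the-perturbed-leader \citep{kalai}, and the Hessian computation in Lemma~\ref{lem:stab} is standard in Gaussian smoothing \citep{abernethy,berthet}. Single-draw PAC-Bayesian bounds \citep{catoni} also concern one randomly drawn model, but they need a prior over models and a posterior close to it. We perturb only $d$ biases and allow any class. Controlling CVaR through distribution functions follows \citet{prashanth}. Uniform convergence of such distributions is studied by \citet{koltchinskii} for margins and by \citet{boedihardjo} for linear projections. Lemma~\ref{lem:contr} is an $L^1$-valued counterpart of the vector contraction inequality of \citet{maurer}.

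\section{Methodology}\label{sec:meth}

Section~\ref{sec:prelim} recalls the existing guarantee, and Section~\ref{sec:motiv} shows what it can miss. Sections~\ref{sec:stab} and~\ref{sec:contr} prove the two tools. Section~\ref{sec:main} contains the main result, and Section~\ref{sec:surr} applies it to training objectives.

\subsection{Preliminaries: Tail Regret and the RESTRO Bound}\label{sec:prelim}

Let $\W\subset\R^d$ be a nonempty compact feasible set of diameter $D$. Norms are Euclidean unless marked otherwise. Write $v^\star(u)=\min_{w\in\W}u^\top w$, and let $w^\star(u)$ be a measurable choice of minimizer. The function $v^\star$ is concave and Lipschitz, and $w^\star(u)$ is a supergradient at $u$. True costs lie in a set $\mathcal C$ of vectors of norm at most $M$. The regret of a forecast $u$ under the cost $c$ is
\[
r(u,c)=c^\top w^\star(u)-v^\star(c)\in[0,U_0],
\qquad
U_0:=\sup_{c\in\mathcal C}\max_{w,w'\in\W}c^\top(w-w')\le MD .
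\]
The data are pairs $Z_i=(x_i,c_i)$, $i=1,\dots,N$. For a loss $\ell$ and a predictor $g$ we write $\ell_g(x,c)=\ell(g(x),c)$.

\paragraph{Conditional Value-at-Risk.}
For $\alpha\in(0,1)$ and a random loss $L$ \citep{rockafellar},
\begin{equation}\label{eq:ru}
\CV(L)=\min_{\eta\in\R}\Bigl\{\eta+\frac{\E(L-\eta)_+}{1-\alpha}\Bigr\}.
\end{equation}
An $\alpha$-quantile attains the minimum, so $\eta$ can be restricted to $[0,U]$ when $L\in[0,U]$. The empirical version $\eCV$ uses the sample mean. With $K=(1-\alpha)N$ and the binary entropy $H$, the RESTRO objective of the losses $\ell_1,\dots,\ell_N$ is
\[
\Rob=\frac1K\max\Bigl\{\sum_i q_i\ell_i+\frac1\beta\sum_iH(q_i)\;:\;q\in[0,1]^N,\ \sum_iq_i=K\Bigr\},\qquad\beta>0 .
\]
Without the entropy this is the dual form of $\eCV$. Hence $\eCV\le\Rob$.

\paragraph{The existing guarantee.}
The loss $\spo(u,c)=\max_{w\in\W}(c-2u)^\top(w-w^\star(c))$ is $2D$-Lipschitz in $u$ and is at least $r(u,c)$. Suppose that $\spo_f\le U$ almost surely for all $f\in\F$, and let $\Hc=\{(\spo_f-\eta)_+:f\in\F,\ \eta\in[0,U]\}$. \citet{mandi} prove that for i.i.d.\ data, with probability at least $1-\delta$, every $f\in\F$ satisfies
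\begin{equation}\label{eq:old}
\CV(r_f)\le\Rob(\spo_f)+\frac1{1-\alpha}\left(2\Rad(\Hc)+U\sqrt{\frac{\log(1/\delta)}{2N}}\right).
\end{equation}
With independent uniform signs $\varsigma_i,\varsigma_{ij}$, the complexities of a scalar class and of a vector-valued class are
\[
\Rad(\Hc)=\E\sup_{h\in\Hc}\frac1N\sum_i\varsigma_ih(Z_i),
\qquad
\Rad(\F)=\E\sup_{f\in\F}\frac1N\sum_{i,j}\varsigma_{ij}f_j(x_i).
\]
We write $\eRad$ for the same quantities with the sample held fixed. For example, linear maps of Frobenius norm at most $R$ on features of norm at most one have $\Rad(\F)\le R\sqrt{d/N}$ in any feature dimension.

\subsection{Motivation: Tail Regret Versus Tail Surrogate Loss}\label{sec:motiv}

The leading term of \eqref{eq:old} can rank predictors in the wrong order, even with unlimited data.

\paragraph{Illustrative example.}
A driver may take a shortcut ($w=1$) or avoid it ($w=0$). With probability $(1-\alpha)/4$ the shortcut causes a delay $c=1$. Otherwise it gives a small saving, $c=-a$ with $0<a<1/4$. The predictors are the constants $u\in[-1,1]$. Table~\ref{tab:ex} lists the regrets.

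\begin{table}[h]
\centering
\caption{Regret of the two decisions. RESTRO with SPO+ selects the first.}\label{tab:ex}
\begin{tabular}{lcc}
\toprule
 & Take ($u<0$) & Avoid ($u>0$)\\
\midrule
Regret when $c=1$ & $1$ & $0$\\
Regret when $c=-a$ & $0$ & $a$\\
$\CV$ of regret & $1/4$ & at most $a$\\
\bottomrule
\end{tabular}
\end{table}

The SPO+ losses in the two cases are $(1-2u)_+$ and $(a+2u)_+$. With probability tending to one, fewer than $K/2$ training instances have $c=1$. Every feasible $q$ then puts more than half of its weight on instances with $c=-a$, so $\Rob$ is strictly increasing on $[-a/2,1]$ for every $\beta$. All its minimizers therefore take the shortcut. Their tail regret is $1/4$, while the best value in the class tends to zero with $a$. A bound led by the empirical CVaR of the regret does not have this defect.

\subsection{Stability of the Regret Under a Shared Shift}\label{sec:stab}

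Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma\ge0$. We call a loss $\ell$ \emph{$(\Lambda,\sigma)$-stable} if
\[
\E_\xi\bigl|\ell(u+\xi,c)-\ell(u'+\xi,c)\bigr|\le\Lambda\|u-u'\|\qquad\text{for all }u,u'\in\R^d,\ c\in\mathcal C .
\]
For $\sigma=0$ this says that $\ell$ is Lipschitz. For $\sigma>0$ it is stronger than Lipschitz continuity of the smoothed loss, which every bounded loss enjoys. The regret has the stronger property because the solver output is the gradient of a concave function.

\begin{lemma}\label{lem:stab}
For every compact $\W$ and every $\sigma>0$, the regret is $(\Lambda_\sigma,\sigma)$-stable with $\Lambda_\sigma=MD/(\sqrt{2\pi}\,\sigma)$.
\end{lemma}

\begin{proof}
We have $\nabla v^\star=w^\star$ almost everywhere. Let $v_k$ be the convolution of $v^\star$ with a standard mollifier of radius $1/k$. Then $v_k$ is smooth and concave. Its gradient $w_k$ takes values in the convex hull of $\W$ and converges to $w^\star$ almost everywhere. The matrix $Q=-\nabla^2v_k$ is bounded and positive semidefinite.

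For a unit vector $e$, let $m_e$ be the midpoint of the range of $e^\top w$ over $\W$, so that $|e^\top w_k-m_e|\le D/2$. Gaussian integration by parts gives, for every $y$,
\[
\E\bigl[e^\top Q(y+\xi)e\bigr]
=-\frac1{\sigma^2}\E\bigl[(e^\top\xi)\,(e^\top w_k(y+\xi)-m_e)\bigr]
\le\frac{D}{2\sigma^2}\E|e^\top\xi|=\frac{D}{\sqrt{2\pi}\,\sigma}.
\]
Since $Q$ is positive semidefinite, $|e^\top Qe'|\le(e^\top Qe+e'^\top Qe')/2$. So $\E|e^\top Q(y+\xi)e'|$ obeys the same bound for any two unit vectors. With $u_t=u'+t(u-u')$ we obtain
\[
\E\bigl|c^\top\bigl(w_k(u+\xi)-w_k(u'+\xi)\bigr)\bigr|
\le\int_0^1\E\bigl|c^\top Q(u_t+\xi)(u-u')\bigr|\,dt
\le\Lambda_\sigma\|u-u'\|.
\]
As $\xi$ has a density, bounded convergence lets $k\to\infty$.
\end{proof}

\subsection{A Contraction Inequality for $L^1$-Valued Maps}\label{sec:contr}

Lemma~\ref{lem:stab} says that the regret, viewed as a function of $\xi$, depends on the forecast in a Lipschitz way in the $L^1$ norm. The usual contraction inequalities concern real-valued maps, so we prove one for this setting.

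For $T\subset\R^m$, let $b(T)=\E\sup_{t\in T}\varsigma^\top t$ with $\varsigma$ a vector of independent signs. Let $G(T)$ be the same quantity for a standard Gaussian vector. We use two published theorems, in which $T$ is finite and $C_1,C_2$ are universal constants.
\begin{itemize}
\item \emph{Bernoulli theorem} \citep[Theorem~1.1]{bednorz}. There are sets with $T\subset T_1+T_2$, $\sup_{t\in T_1}\|t\|_1\le C_1b(T)$ and $G(T_2)\le C_1b(T)$.
\item \emph{Majorizing measure theorem} \citep[Theorem~2.4.1]{talagrand}. There are subsets $S_n\subset T$ with $|S_0|=1$, $|S_n|\le2^{2^n}$ and $\sup_{t\in T}\sum_{n\ge0}2^{n/2}\operatorname{dist}(t,S_n)\le C_2G(T)$.
\end{itemize}

\begin{lemma}\label{lem:contr}
Let $\mu$ be a probability measure. Let $a_1,\dots,a_N:\R^d\to L^1(\mu)$ be $L$-Lipschitz maps with $0\le a_i(u)\le1$. For every nonempty $T\subset(\R^d)^N$,
\[
\E\sup_{t\in T}\Bigl\|\sum_{i=1}^N\varsigma_ia_i(t_i)\Bigr\|_{L^1(\mu)}\le2\sqrt N+CL\,b(T),
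\]
where $C$ is a universal constant.
\end{lemma}

\begin{proof}
Write $X(t)=\sum_i\varsigma_ia_i(t_i)$. There are only $2^N$ sign patterns, so by keeping a near-maximizer for each we may assume that $T$ is finite.

\emph{Step 1: reduction to the Gaussian part.}
Take $T_1,T_2$ from the Bernoulli theorem, and discard unused points so that $T_2$ is finite. If $t=t'+t''$ with $t'\in T_1$ and $t''\in T_2$, then
\[
\|X(t)-X(t'')\|_{L^1}\le L\sum_i\|t_i'\|\le L\|t'\|_1\le C_1L\,b(T).
\]
It remains to bound the supremum over $T_2$. Let $S_n\subset T_2$ come from the majorizing measure theorem. We may take $S_n=T_2$ for all large $n$.

\emph{Step 2: one increment.}
Fix $s,t$. Put $\Delta_i=a_i(s_i)-a_i(t_i)$ and $Y(s,t)=\|X(s)-X(t)\|_{L^1}$. Jensen's inequality, the bound $\Delta_i^2\le|\Delta_i|$ and the Cauchy--Schwarz inequality give
\[
\E Y(s,t)\le\Bigl(\sum_i\int\Delta_i^2\,d\mu\Bigr)^{1/2}
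\le\Bigl(L\sum_i\|s_i-t_i\|\Bigr)^{1/2}
\le\bigl(L\sqrt N\|s-t\|\bigr)^{1/2}.
\]
By the arithmetic--geometric mean inequality, for every $n$,
\begin{equation}\label{eq:mean}
\E Y(s,t)\le2^{n/2}L\|s-t\|+\tfrac14\,2^{-n/2}\sqrt N .
\end{equation}
The fluctuations of $Y$ are linear in the distance. Flipping $\varsigma_i$ changes $Y$ by at most $2\|\Delta_i\|_{L^1}\le2L\|s_i-t_i\|$, so McDiarmid's inequality yields
\begin{equation}\label{eq:tail}
\Pr\bigl[Y(s,t)>\E Y(s,t)+zL\|s-t\|\bigr]\le e^{-z^2/2},\qquad z>0 .
\end{equation}

\emph{Step 3: all increments.}
Let $V$ be the least nonnegative number such that $Y(s,t)\le\E Y(s,t)+V2^{n/2}L\|s-t\|$ for all $n\ge1$ and all $(s,t)\in S_n\times S_{n-1}$. For $y\ge3$, \eqref{eq:tail} and a union bound give
\[
\Pr[V>y]\le\sum_{n\ge1}2^{2^{n+1}}e^{-2^{n-1}y^2}\le\sum_{n\ge1}e^{-2^{n-2}y^2}\le2e^{-y^2/2}.
\]
Hence $\E V\le4$.

\emph{Step 4: chaining.}
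Let $S_0=\{s_0\}$, and let $\pi_nt$ be a point of $S_n$ nearest to $t\in T_2$. Telescoping and using \eqref{eq:mean},
\[
\|X(t)\|_{L^1}\le\|X(s_0)\|_{L^1}+\frac{\sqrt N}4\sum_{n\ge1}2^{-n/2}
+(V+1)L\sum_{n\ge1}2^{n/2}\|\pi_nt-\pi_{n-1}t\|.
\]
The first term has mean at most $\sqrt N$, and the second term is less than $\sqrt N$. By the triangle inequality, the last sum is at most $(1+\sqrt2)C_2G(T_2)$ for every $t$. Together with Step~1, this proves the lemma with $C=C_1+5(1+\sqrt2)C_1C_2$.
\end{proof}

\subsection{Generalization Guarantee for the True Regret}\label{sec:main}

\paragraph{Notation.}
We write $P$ for the expectation over a new pair $Z$, $P_N$ for the sample mean, and $f+\xi$ for the predictor $x\mapsto f(x)+\xi$. In $\CV(\ell_{f+\xi})$ the shift is held fixed and only $Z$ is random. The letter $C$ denotes the constant of Lemma~\ref{lem:contr}. As usual, suprema over function classes are assumed measurable.

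\begin{assumption}[Standing assumptions]\label{ass}
\leavevmode
\begin{enumerate}
\item[(A1)] The pairs $Z_1,\dots,Z_N$ are independent copies of $Z$.
\item[(A2)] The set $\W$ is compact with diameter $D$, and the costs have norm at most $M$.
\item[(A3)] The loss $\ell:\R^d\times\mathcal C\to[0,U]$ is measurable and $(\Lambda,\sigma)$-stable for some $\sigma\ge0$.
\end{enumerate}
\end{assumption}

The predictors need not be bounded. The optimal threshold in \eqref{eq:ru} varies with the shift, so we let it be an arbitrary function of $\xi$:
\[
\Hc_\sigma=\Bigl\{Z\mapsto\E_\xi\bigl(\ell_{f+\xi}(Z)-\eta(\xi)\bigr)_+\;:\;f\in\F,\ \ \eta:\R^d\to[0,U]\text{ measurable}\Bigr\}.
\]

\begin{proposition}[Two-sided generalization bound]\label{prop:main}
Let Assumption~\ref{ass} hold, fix $\delta\in(0,1)$, and put
\[
\epsilon_N(\delta)=\frac1{1-\alpha}\left(2\Rad(\Hc_\sigma)+U\sqrt{\frac{\log(1/\delta)}{2N}}\right).
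\]
\begin{enumerate}
\item[(a)] Each of the following holds with probability at least $1-\delta$, for all $f\in\F$ and all $\alpha\in(0,1)$ at once:
\[
\E_\xi\bigl(\CV(\ell_{f+\xi})-\eCV(\ell_{f+\xi})\bigr)_+\le\epsilon_N(\delta),
\qquad
\E_\xi\bigl(\eCV(\ell_{f+\xi})-\CV(\ell_{f+\xi})\bigr)_+\le\epsilon_N(\delta).
\]
\item[(b)] $\Rad(\Hc_\sigma)\le C\Lambda\,\Rad(\F)+2U/\sqrt N$.
\item[(c)] Under (A1) and (A2) alone, for any fixed $\sigma>0$, with probability at least $1-\delta$, all $f\in\F$ and all $\alpha\in(0,1)$ satisfy
\begin{equation}\label{eq:main}
\E_\xi\bigl|\CV(r_{f+\xi})-\eCV(r_{f+\xi})\bigr|
\le\frac1{1-\alpha}\left(\frac{2CMD}{\sigma}\,\Rad(\F)+U_0\,\frac{8+\sqrt{2\log(2/\delta)}}{\sqrt N}\right).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1 and 2 adapt the argument for \eqref{eq:old}. The new ingredients enter in Steps 3 and 4.

\emph{Step 1: comparison for a fixed shift.}
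Let $g$ be any predictor. Inserting the empirical minimizer into the population problem \eqref{eq:ru} gives
\[
(1-\alpha)\bigl(\CV(\ell_g)-\eCV(\ell_g)\bigr)\le\sup_{\eta\in[0,U]}(P-P_N)(\ell_g-\eta)_+ .
\]
The right side does not depend on $\alpha$. It is nonnegative, as $\eta=U$ shows, so it also bounds the positive part of the left side. Now take $g=f+\xi$. The expression under the supremum is $2$-Lipschitz in $\eta$, so maximizing over a fine finite grid gives a measurable near-maximizer $\eta(\xi)$. Fubini's theorem then yields
\[
(1-\alpha)\,\E_\xi\bigl(\CV(\ell_{f+\xi})-\eCV(\ell_{f+\xi})\bigr)_+\le\sup_{h\in\Hc_\sigma}(P-P_N)h .
\]
The same holds with the population and the sample exchanged.

\emph{Step 2: uniform convergence.}
The functions in $\Hc_\sigma$ take values in $[0,U]$. Changing one sample therefore moves each of $\sup_h(P-P_N)h$ and $\sup_h(P_N-P)h$ by at most $U/N$. By symmetrization, each has mean at most $2\Rad(\Hc_\sigma)$. McDiarmid's inequality and Step~1 prove (a).

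\emph{Step 3: removing the threshold function.}
Fix the sample. Let $\mu$ be the law of $(\xi,s)$, where $s$ is uniform on $[0,U]$ and independent of $\xi$. Define
\[
a_i(u)(\xi,s)=\one\{\ell(u+\xi,c_i)>s\}.
\]
Integrating over $s$ and using (A3),
\[
\|a_i(u)-a_i(u')\|_{L^1(\mu)}=\frac1U\,\E_\xi\bigl|\ell(u+\xi,c_i)-\ell(u'+\xi,c_i)\bigr|\le\frac\Lambda U\|u-u'\|.
\]
The function $h\in\Hc_\sigma$ indexed by $(f,\eta)$ satisfies $h(Z_i)=U\int\one\{s>\eta(\xi)\}\,a_i(f(x_i))\,d\mu$. Whatever $\eta$ is, it follows that
\[
\sum_i\varsigma_ih(Z_i)\le U\Bigl\|\sum_i\varsigma_ia_i(f(x_i))\Bigr\|_{L^1(\mu)}.
\]
Apply Lemma~\ref{lem:contr} with $L=\Lambda/U$ and $T=\{(f(x_1),\dots,f(x_N)):f\in\F\}$. Since $b(T)=N\eRad(\F)$, we get
\begin{equation}\label{eq:emp}
\eRad(\Hc_\sigma)\le C\Lambda\,\eRad(\F)+2U/\sqrt N .
\end{equation}
Averaging over the sample proves (b).

\emph{Step 4: the regret.}
By Lemma~\ref{lem:stab}, (A3) holds for $\ell=r$ with $U=U_0$ and $\Lambda=\Lambda_\sigma$. Add the two bounds in (a), each at confidence $\delta/2$, and insert (b). As $4/\sqrt{2\pi}<2$, this gives \eqref{eq:main}.
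\end{proof}

The first remark identifies the earlier bound inside this statement.

\begin{remark}[The RESTRO bound as a special case]
Under the hypotheses of \eqref{eq:old}, take $\sigma=0$ and $\ell=\min\{\spo,U\}$. Then $\Hc_0=\Hc$, and $\epsilon_N(\delta)$ is the remainder in \eqref{eq:old}. Part (a), together with $r\le\spo$ and $\eCV\le\Rob$, gives \eqref{eq:old} exactly.
\end{remark}

Inequality \eqref{eq:main} does not refer to a training loss. It can therefore be used after any training procedure, including those that differentiate through a smoothed solver.

\begin{remark}[Data-dependent certificate for the deployed model]\label{rem:deploy}
Changing one sample moves $\sup_h(P-P_N)h-2\eRad(\Hc_\sigma)$ by at most $3U/N$, and this quantity has nonpositive mean. Let $\hat f\in\F$ be any function of the sample, and draw $\xi$ afterwards. McDiarmid's inequality, \eqref{eq:emp} and Markov's inequality in $\xi$ show that, with probability at least $1-\delta-\delta'$,
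\[
\CV(r_{\hat f+\xi})\le\eCV(r_{\hat f+\xi})+\frac1{(1-\alpha)\delta'}\left(2C\Lambda_\sigma\eRad(\F)+\frac{4U_0}{\sqrt N}+3U_0\sqrt{\frac{\log(1/\delta)}{2N}}\right).
\]
The reverse inequality holds in the same way. Section~\ref{sec:lower} shows that the factor $1/\delta'$ cannot be replaced by a smaller power.
\end{remark}

The shift changes the predictor. The next remark bounds the cost of this change and shows that $\sigma$ can tend to zero.

\begin{remark}[Size of the shift and consistency]
We have $r(u+\xi,c)\le\spo(u+\xi,c)\le\spo(u,c)+2\max_{w,w'}\xi^\top(w-w')$. Hence
\[
\E_\xi\eCV(r_{f+\xi})\le\Rob(\spo_f)+4\sigma G(\W),
\]
so the new leading term exceeds the old one by at most $4\sigma G(\W)$. It can be much smaller. If $\hat f$ minimizes $\E_\xi\eCV(r_{f+\xi})$ over $\F$ to within $1/N$, part (a) gives, with probability at least $1-\delta$,
\[
\E_\xi\CV(r_{\hat f+\xi})\le\inf_{f\in\F}\E_\xi\CV(r_{f+\xi})+2\epsilon_N(\delta/2)+1/N .
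\]
Suppose that $\Rad(\F)\to0$, and let $\sigma\to0$ so slowly that $\Rad(\F)/\sigma\to0$. The remainder then vanishes. The map $w^\star$ is continuous wherever the minimizer is unique. So $\E_\xi\CV(r_{f+\xi})\to\CV(r_f)$ for every $f$ whose forecasts almost surely have a unique optimal decision, and $\hat f+\xi$ is asymptotically as good as each such $f$. In Section~\ref{sec:motiv} this gives tail regret at most $a$ in the limit, where minimizing \eqref{eq:old} gives $1/4$.
\end{remark}

\subsection{Guarantees for RESTRO with SPO+, PFY, and IMLE}\label{sec:surr}

We now bound the tail regret by the objectives used in training.

\paragraph{Finite-difference losses.}
For $\tau\in\R$, define
\[
r^\tau(u,c)=\int_0^1r(u-t\tau c,c)\,dt\in[0,U_0].
\]
The concave function $t\mapsto v^\star(u+tc)$ has the nonincreasing supergradient $c^\top w^\star(u+tc)$. So $r^\tau$ is nondecreasing in $\tau$, and for $\tau\ne0$,
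\[
r^\tau(u,c)=\frac{v^\star(u)-v^\star(u-\tau c)}{\tau}-v^\star(c).
\]
Its gradient is $(w^\star(u)-w^\star(u-\tau c))/\tau$ almost everywhere, so it is $(D/|\tau|)$-Lipschitz. For $\tau>0$ it is the backward-difference loss of \citet{huang}, who record these properties. For $0\le\tau\le1/2$,
\begin{equation}\label{eq:sand}
r\le r^\tau\le r^{1/2}=\spo-2\bigl(u^\top w^\star(c)-v^\star(u)\bigr)\le\spo .
\end{equation}

\paragraph{The PFY and IMLE losses.}
We use Gaussian noise of scale $\sigma>0$ in both. Up to a term that does not depend on the forecast, the PFY loss \citep{berthet} is
\[
\pfy(u,c)=\E_\xi\max_{w\in\W}(u+\xi)^\top\bigl(w^\star(c)-w\bigr).
\]
IMLE \citep{niepert} with step $\lambda>0$ uses the gradient estimate $(w^\star(u+\xi+\lambda c)-w^\star(u+\xi))/\lambda$, which is the gradient of $r^{-\lambda}(u+\xi,c)$. Its instance losses are thus $L_i=r^{-\lambda}(f(x_i)+\xi_i,c_i)$, with independent copies $\xi_i$ of $\xi$. We also allow $\lambda=0$, which gives the regret of a perturbed solver.

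\begin{proposition}[Bounds by training objectives]\label{prop:surr}
Assume (A1) and (A2), and put
\[
e(\Lambda)=\frac1{1-\alpha}\left(2C\Lambda\,\Rad(\F)+\frac{4U_0}{\sqrt N}+U_0\sqrt{\frac{\log(1/\delta)}{2N}}\right).
\]
Fix $\tau\in(0,1/2]$, $\sigma>0$ and $\lambda\ge0$, and let $\kappa=\sqrt{2\pi}M/\sigma$. Each statement below holds with probability at least $1-\delta$, for all $f\in\F$, $\alpha\in(0,1)$ and $\beta>0$ at once.
\begin{enumerate}
\item[(a)] $\CV(r_f)\le\eCV(r^\tau_f)+e(D/\tau)\le\Rob(\spo_f)+e(D/\tau)$.
\item[(b)] $\CV(r_f)\le\kappa\,\Rob(\pfy_f)+e(\kappa D)$.
\item[(c)] $\displaystyle\E_\xi\CV(r_{f+\xi})\le\E_{\xi_1,\dots,\xi_N}\Rob(L_1,\dots,L_N)+e(\Lambda_\sigma)+\frac{\lambda M\Lambda_\sigma+U_0/\sqrt N}{2(1-\alpha)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (a).}
Apply Proposition~\ref{prop:main} to $r^\tau$ with no shift, and use \eqref{eq:sand}.

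\emph{Part (b).}
Let $z=w^\star(c)-w^\star(u)$, so that $u^\top z\ge0$ and $r(u,c)\le M\|z\|$. Keeping only the candidates $w^\star(c)$ and $w^\star(u)$ in the maximum gives
\begin{equation}\label{eq:pfy}
\pfy(u,c)\ge\E\bigl((u+\xi)^\top z\bigr)_+\ge\E(\xi^\top z)_+=\frac{\sigma\|z\|}{\sqrt{2\pi}}\ge\frac{r(u,c)}\kappa .
\end{equation}
The loss $\min\{\kappa\pfy,U_0\}$ is therefore at least $r$, and it is $\kappa D$-Lipschitz. Apply Proposition~\ref{prop:main} to it with no shift, and use positive homogeneity of $\eCV$.

\emph{Part (c).}
Proposition~\ref{prop:main} gives $\E_\xi\CV(r_{f+\xi})\le\E_\xi\eCV(r_{f+\xi})+e(\Lambda_\sigma)$. Fix the sample and $f$. By Lemma~\ref{lem:stab},
\[
\E\bigl|r(f(x_i)+\xi_i,c_i)-L_i\bigr|\le\int_0^1\Lambda_\sigma\,t\lambda M\,dt=\frac{\lambda M\Lambda_\sigma}2 .
\]
Let $\phi(\eta)=\eta+K^{-1}\sum_i\E(L_i-\eta)_+$. Using one threshold for all shifts in \eqref{eq:ru} gives
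\[
\E_\xi\eCV(r_{f+\xi})\le\min_{\eta\in[0,U_0]}\phi(\eta)+\frac{\lambda M\Lambda_\sigma}{2(1-\alpha)} .
\]
Evaluate $\phi$ at the optimal threshold of the realized $L_1,\dots,L_N$. Since $(L_i-\eta)_+=\int_\eta^{U_0}\one\{L_i>s\}\,ds$,
\[
\min_{\eta\in[0,U_0]}\phi(\eta)\le\eCV(L_1,\dots,L_N)+\frac1K\int_0^{U_0}\Bigl|\sum_i\bigl(\Pr[L_i>s]-\one\{L_i>s\}\bigr)\Bigr|\,ds .
\]
The $L_i$ are independent, so the integrand has mean at most $\sqrt N/2$. Taking expectations completes the proof.
\end{proof}

Parts (a) and (b) concern the unshifted predictor. When $\sigma\ge\sqrt{2\pi}M$, inequality \eqref{eq:pfy} shows that the PFY loss is itself a pointwise upper bound on the regret.

\paragraph{Minibatches, quantile thresholds, and normalization.}
Draw indices $I_1,\dots,I_B$ uniformly with replacement, and assume that $k=(1-\alpha)B\ge1$. Up to a constant factor, a step of Algorithm~1 in \citet{mandi} follows the gradient of
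\[
J=\eta+\frac1{\beta'k}\sum_{j=1}^B\log\bigl(1+e^{\beta'(\ell_{I_j}-\eta)}\bigr)
\]
with $\eta$ and $\beta'$ held fixed. There $\eta$ is the batch quantile and $\beta'=\beta/\eta$. We read $\beta'=\infty$ as a limit.

\begin{lemma}\label{lem:batch}
Let $\ell_1,\dots,\ell_N\ge0$, and let $\eta\in\R$ and $\beta'\in(0,\infty]$ be any functions of the batch. Then
\[
\eCV(\ell_1,\dots,\ell_N)\le\frac{\E J}{1-\rho},\qquad\rho=\frac12\sqrt{\frac\alpha k}.
\]
\end{lemma}

\begin{proof}
Since $\log(1+e^y)\ge y_+$, the value $J$ is at least the empirical CVaR of the batch. Let $q$ be optimal dual weights for $\eCV(\ell_1,\dots,\ell_N)$. Mark draw $j$ with probability $q_{I_j}$, independently across draws. The number $S$ of marks is binomial with mean $k$ and variance $\alpha k$. Given which draws are marked, each marked index has law $q/K$, so its loss has mean $\eCV(\ell_1,\dots,\ell_N)$.

Give each marked draw the weight $\min\{1,k/S\}$, and the other draws weight zero. These weights sum to at most $k$, so they can be raised to feasible dual weights for the batch. The losses are nonnegative, and therefore
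\[
\E J\ge\frac{\E\min\{S,k\}}{k}\,\eCV(\ell_1,\dots,\ell_N).
\]
Finally, $\E\min\{S,k\}=k-\frac12\E|S-k|\ge k(1-\rho)$.
\end{proof}

Proposition~\ref{prop:surr} uses $\Rob$ only as an upper bound on $\eCV$. It therefore remains true with $\E J/(1-\rho)$ in place of $\Rob$. For $B=128$ and $\alpha=0.9$, the factor $1/(1-\rho)$ is below $1.16$.

\section{Analytical Evaluation}\label{sec:eval}

This section tests the guarantees on explicit instances. Section~\ref{sec:lower} matches the complexity term of \eqref{eq:main}, and Section~\ref{sec:nec} examines the statements for PFY and IMLE.

\subsection{Optimality of the Complexity Term}\label{sec:lower}

The lower bound uses linear predictors and two decisions. It allows any shift distribution of scale $\sigma$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $M,D,R>0$, $K=(1-\alpha)N\ge1$ and $0\le\sigma\le R/4$. Let $\nu$ be a probability measure on $\R$ with $\nu([-\sigma,\sigma])\ge1/2$. Take $\W=\{0,D\}$ and $\F=\{x\mapsto\theta^\top x:\theta\in\R^{2N+1},\ \|\theta\|\le R\}$. There is a data distribution with $\|x\|\le1$ and $|c|\le M$ for which, with probability at least $1/2$, some $f\in\F$ satisfies
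\[
\nu\Bigl\{\xi:\ \eCV(r_{f+\xi})=0,\ \ \CV(r_{f+\xi})\ge\frac{MD}2\Bigr\}
\ge\frac1{48}\min\Bigl\{1,\frac R{\sigma\sqrt K}\Bigr\}
\ge\frac1{48}\min\Bigl\{1,\frac{\Rad(\F)}{(1-\alpha)\sigma}\Bigr\}.
\]
For $\sigma=0$, both minima are read as $1$.
\end{proposition}

\begin{proof}
\emph{Step 1: the distribution.}
Let $e_0,\dots,e_{2N}$ be the standard basis. With probability $\alpha$, set $(x,c)=(0,0)$. Otherwise set $c=M$ and $x=(e_0+e_j)/\sqrt2$, with $j$ uniform on $\{1,\dots,2N\}$. Then $\Rad(\F)\le R\sqrt K/N=(1-\alpha)R/\sqrt K$, which gives the second inequality. Let $A$ be the set of indices $j$ seen in the sample. Always $|A|\le N$. By Markov's inequality, $|A|\le2K$ with probability at least $1/2$, and we work on this event.

\emph{Step 2: a likely interval of shifts.}
Put $\gamma=R/(8\sqrt K)$. Split $[-\sigma,\sigma]$ into $\lfloor2\sigma/\gamma\rfloor+1$ equal closed intervals, each shorter than $\gamma$. One of them has $\nu$-mass at least $\frac16\min\{1,\gamma/\sigma\}$. Call it $I$, and let $y$ be its midpoint.

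\emph{Step 3: the predictor.}
Let $\theta=\sqrt2\bigl(-(y+\gamma)e_0+2\gamma\sum_{j\in A}e_j\bigr)$. It is admissible, because
\[
\|\theta\|^2\le2\bigl((3R/8)^2+8K\gamma^2\bigr)=\tfrac{17}{32}R^2 .
\]
For $\xi\in I$, the shifted forecast is $\xi-y+\gamma>0$ on seen indices and $\xi-y-\gamma<0$ on unseen ones. The regret is thus zero on the sample and equal to $MD$ on unseen indices. These have total probability between $(1-\alpha)/2$ and $1-\alpha$, so the population CVaR is at least $MD/2$.
\end{proof}

Proposition~\ref{prop:lower} has three consequences. First, for Gaussian $\nu$ the left side of \eqref{eq:main} can be as large as $\frac{MD}{96}\min\{1,\Rad(\F)/((1-\alpha)\sigma)\}$, and it never exceeds $MD$. The complexity term thus has the right joint dependence on $M$, $D$, $\sigma$, $\alpha$ and $\Rad(\F)$.

Second, when $\nu$ is the point mass at zero, the gap is at least $MD/2$ for every $N$ with $K\ge1$, although $\Rad(\F)\le R/\sqrt N$. So the empirical regret of an unshifted predictor admits no bound of this kind.

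Third, for Gaussian $\nu$ with $\sigma=R/4$, a gap of $MD/2$ occurs with probability at least $1/(12\sqrt K)$ over the shift. For fixed $\alpha$ and $\delta$, the bracket in Remark~\ref{rem:deploy} is of order $MD/\sqrt N$ here. The factor $1/\delta'$ in that remark therefore cannot be lowered to $(1/\delta')^p$ with $p<1$.

\subsection{Tightness for PFY and IMLE}\label{sec:nec}

\paragraph{The PFY constant.}
Take $\W=\{0,1\}$ and $c=M$, and let $u\uparrow0$. The regret equals $M$, while $\pfy(u,c)\to\sigma/\sqrt{2\pi}$. The constant $\kappa$ in \eqref{eq:pfy} is thus the smallest possible.

\paragraph{The shift for IMLE.}
Let $\W$ be the standard basis of $\R^d$, let $c=e_1$ always, and let $\F$ consist of the constant $f=-te_1$ with $t>0$. Then $\CV(r_f)=1$ and $\Rad(\F)=0$. By monotonicity of $r^\tau$ in $\tau$, we have $L_i\le r(f+\xi_i,c)$, and the mean of the right side tends to $1/d$ as $t\to0$. For small $t$ it follows that
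\[
\E\,\Rob(L_1,\dots,L_N)\le\frac1{1-\alpha}\Bigl(\frac2d+\frac{\log2}\beta\Bigr).
\]
Here $M=1$ and $D=\sqrt2$ for every $d\ge2$. The right side of Proposition~\ref{prop:surr}(c) is then close to zero when $d$, $\beta$ and $N$ are large and $\lambda$ is small. Part (c) is therefore false with $\CV(r_f)$ on the left. The IMLE objective controls the tail regret of the shifted predictor, but not that of $f$ itself.

\section{Conclusion}\label{sec:conc}

One random change of the output bias is enough to make the empirical CVaR of regret track its population value from both sides, with an optimal complexity term. The guarantee needs no surrogate, margin condition or combinatorial dimension, and inference remains deterministic. Its general form contains the RESTRO bound of \citet{mandi} and yields bounds for PFY, IMLE and minibatch objectives.

\paragraph{Limitations and future work.}
The bound for the true regret is an average over the shift, and Proposition~\ref{prop:lower} shows that it cannot hold for every shift. The constant $C$ comes from two general theorems and has not been evaluated, so the result gives rates rather than ready numerical certificates. We do not claim that the factor $1/(1-\alpha)$ is optimal in the terms that do not involve $\Rad(\F)$. Our statements concern the values of objectives. They do not show that a training algorithm converges, and the shifted empirical regret is not convex. Finally, we report no experiments, and the choice of $\sigma$ on standard benchmarks remains to be studied.

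\end{document}
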